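\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sexo}{\cS^{\text{exo}}}
\newcommand{\Send}{\cS^{\text{end}}}
\newcommand{\Pexo}{P^{\text{exo}}}
\newcommand{\Pend}{P^{\text{end}}}
\newcommand{\hPend}{\hat P^{\text{end}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\eair}{\varepsilon_{air}}
\newcommand{\ep}{\varepsilon_{p}}
\newcommand{\eapx}{\varepsilon_{apx}}

\title{A Short Analysis of Fitted Q-Iteration\\ under Action Impact Regularity}
\author{Claude}
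\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can learn offline without covering the state-action space if its actions barely affect one part of the state and it has a model of the other part. Liu, Wright and White call the first condition Action Impact Regularity (AIR), and prove a suboptimality bound for an algorithm, FQI-AIR, that exploits it. In this work, we derive their bound, with its constants, from one backward recursion and one Chernoff bound. The recursion averages errors over exogenous states and maximizes them over endogenous states and actions. As a result, we need no auxiliary MDP, occupancy measures, performance difference lemma or separate simulation lemma. Finally, we show by example that the inherent Bellman error in the bound must be measured against the regression targets, as it is in the original proof, and not with the Bellman operator of the true MDP.
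\end{abstract}

\section{Introduction}

Guarantees for offline reinforcement learning (RL) must relate two distributions. Value functions are fitted where the data collection policy goes, but the output policy is judged where it goes itself. The usual analysis writes the loss as a sum of errors under the state-action distributions of certain policies, and then bounds the ratio of these distributions to the data distribution \citep{munos2007,chen2019}.

\citet{liu2023} describe a class of problems in which no assumption on this ratio is needed. The state has an exogenous part, such as a price, on which actions have little effect. It also has an endogenous part, such as an inventory, for which an approximate model is available. Their algorithm, FQI-AIR, replays each observed exogenous transition with every endogenous state and action. Their main result (their Theorem~1) bounds the suboptimality of its output under any data collection policy.

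Their proof reduces the problem to the usual analysis. It builds an auxiliary MDP, bounds a density ratio in it, applies a performance difference lemma and an error propagation argument, and returns to the true MDP by a simulation lemma. The regression error is controlled by two Bernstein bounds for each endogenous state-action pair, followed by a quadratic inequality.

The reduction can be avoided. FQI-AIR fits all endogenous states and actions, so we can afford to charge it for the worst of them at each exogenous state. Once we do so, it no longer matters which of them a policy visits. The only distribution left is that of the exogenous state in the data, and the tower property carries it from one step to the next.

In this paper, we turn this observation into a complete proof with two lemmas. The first compares the fitted values directly with values in the true MDP, by a scalar recursion. The second treats all targets made from one exogenous transition as a single vector, and bounds the chance that a poor function fits these vectors as well as the best function does. Both are proved from first principles. We also settle a point in the statement of the theorem: two different Bellman operators share one symbol in the original paper, and the bound is valid only for the one used in its proof.

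\section{Problem Formulation}

Let $M=(\cS,\cA,P,r,H,\nu)$ be an MDP with finite state and action sets, rewards in $[0,\rmax]$, steps $h=0,\dots,H-1$ and initial distribution $\nu$. Put $\vmax=H\rmax$. For functions $v$ on $\cS$ and $f$ on $\cS\times\cA$, write
\[
(Pv)(s,a)=\sum_{s'}P(s,a,s')v(s'),\qquad
v_f(s)=\max_a f(s,a),\qquad
\cT f=r+Pv_f .
\]
The values in $M$ of a deterministic policy $\rho=(\rho_0,\dots,\rho_{H-1})$ satisfy
\[
v^\rho_H=0,\qquad q^\rho_h=r+Pv^\rho_{h+1},\qquad
v^\rho_h(s)=q^\rho_h(s,\rho_h(s))\in[0,(H-h)\rmax].
\]
Its return is $J(\rho)=\sum_s\nu(s)v_0^\rho(s)$. We let $\pi^*$ be an optimal policy given by backward induction, so that $v_h^{\pi^*}(s)=\max_a q_h^{\pi^*}(s,a)$ for all $h$ and $s$.

The dataset consists of $N$ independent trajectories of an arbitrary policy $\pi_b$ in $M$.

\section{Action Impact Regularity}

In this section, we state the assumptions of \citet{liu2023}, make their conventions explicit, and relate our argument to earlier ones.

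\subsection{Formal Definition and Assumptions}

A state is a pair $s=(x,e)\in\Sexo\times\Send$, and the transition probability factors as
\[
P((x,e),a,(x',e'))=\Pexo(x,a,x')\,\Pend(x,e,a,e').
\]

\begin{assumption}[AIR and an endogenous model]\label{ass:air}
The learner knows $r$ and a kernel $\hPend$. For all $x,e,a,a'$,
\[
D_{TV}\big(\Pexo(x,a),\Pexo(x,a')\big)\le\eair,\qquad
D_{TV}\big(\Pend(x,e,a),\hPend(x,e,a)\big)\le\ep,
\]
where $D_{TV}$ is half the $\ell_1$ distance.
\end{assumption}

We abbreviate $\varepsilon=\eair+\ep$ and $K=|\Send||\cA|$. Let $X_h$ and $A_h$ be the exogenous state and the action at step $h$ of a fresh trajectory of $\pi_b$. The process $(X_h)$ need not be Markov. The state $X_H$ will appear only as an argument of the zero function, so it need not be observed. For $x$ in the support of $X_h$, define
\begin{align*}
(\tilde P_hv)(x,e,a)&=\sum_{x',e'}\PP(X_{h+1}=x'\mid X_h=x)\,\hPend(x,e,a,e')\,v(x',e'),\\
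\tilde\cT_hf&=r+\tilde P_hv_f .
\end{align*}
Thus $\tilde\cT_hf$ is the mean of a target that takes its exogenous transition from the data and its endogenous transition from the model. Regression errors are measured by
\[
\|f\|_h^2=\EE\Big[\frac1K\sum_{e,a}f(X_h,e,a)^2\Big].
\]

\begin{assumption}[Inherent Bellman error]\label{ass:apx}
The class $\cF$ is a finite set of functions $\cS\times\cA\to[0,\vmax]$. Let $\cF_h=\cF$ for $h<H$, and $\cF_H=\{0\}$. For all $h<H$ and $f'\in\cF_{h+1}$,
\[
\min_{f\in\cF}\|f-\tilde\cT_hf'\|_h^2\le\eapx .
\]
\end{assumption}

\subsection{Which Bellman Operator Is Meant?}\label{sec:which}

Assumption~\ref{ass:apx} spells out three conventions of the original proof. Two are routine. That proof uses the range $[0,\vmax]$ in its variance bound, and it applies the assumption to the terminal function $q_H=0$.

The third concerns the operator. \citet{liu2023} write the assumption with the symbol $\cT$, which they first introduce for the true MDP. In their proof, however, $\eapx$ bounds the squared distance from $\cF$ to the conditional mean of the regression target. That mean is $\tilde\cT_hf'$, the Bellman update in their auxiliary MDP. We use the assumption in the same sense.

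The two readings agree when $\varepsilon=0$. In general the choice is forced: Appendix~\ref{app:operators} shows that the theorem is false if $\eapx$ is defined by $\cT$, and gives the bound that does hold in that case.

\subsection{Connections to the Literature on Fitted Value Iteration}

We know of no other published proof of the theorem. Later work on exogenous MDPs treats other algorithms, with exogenous dynamics that do not depend on the action at all \citep{sinclair2023,liang2026,maran2026}.

The original proof can already be shortened with known tools. The telescoping bound of \citet[Theorem~2]{xie2020} has a finite horizon counterpart in \citet[Lemma~3.2]{duan2021}, which can replace the performance difference and propagation steps. This is the simplest route we can assemble from the literature. It still needs the auxiliary MDP, a simulation lemma \citep{kearns2002}, an identification of the exogenous marginals of every policy in that MDP, and a change of measure. Lemma~\ref{lem:propagation} does the work of these four steps and of the telescoping lemma in one recursion. The assembled route also needs a regression bound, usually proved by applying Bernstein's inequality to the fitted function and to a comparator and then solving a quadratic inequality \citep{chen2019,agarwal2019}. Lemma~\ref{lem:regression} replaces this with one exponential moment.

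The ideas behind both lemmas have precedents. Weighting errors by the law of an uncontrolled process, so that they add across steps, is the approach of \citet{tsitsiklis2001} to optimal stopping. Regression methods that couple such a process with a finite controlled state are analyzed by \citet{bayer2020}, and our seminorm is in the spirit of this literature. The linear accumulation of errors for non-stationary greedy policies appears in \citet{scherrer2012}; see \citet{xi2026} for a recent account. Applying a Chernoff bound directly to an excess loss is a standard way to obtain fast rates \citep[e.g.,][]{mehta2014}. Our contribution is to arrange these ideas so that they apply in the true MDP, where actions do affect the exogenous state, without a reduction.

\section{Offline Policy Optimization for AIR MDPs}

We now recall the algorithm and state its guarantee.

\subsection{The FQI-AIR Algorithm}

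Let $X_h^{(i)}$ be the exogenous state at step $h$ of trajectory $i$. For each $h,i,e,a$, the algorithm independently draws $E^{(i)}_{h,e,a}\sim\hPend(X^{(i)}_h,e,a)$. These draws do not depend on the fitted functions, so we regard them as made in advance. Each $f'\in\cF_{h+1}$ then determines targets and a loss,
\begin{align}
Y_i^{h,f'}(e,a)&=r(X_h^{(i)},e,a)+v_{f'}\big(X_{h+1}^{(i)},E^{(i)}_{h,e,a}\big),\label{eq:target}\\
L_h(f;f')&=\sum_{i=1}^N\frac1K\sum_{e,a}\big(f(X_h^{(i)},e,a)-Y_i^{h,f'}(e,a)\big)^2.\notag
\end{align}
Starting from $q_H=0$, FQI-AIR picks $q_h\in\arg\min_{f\in\cF}L_h(f;q_{h+1})$ for $h=H-1,\dots,0$. It returns a greedy policy, $\pi_h(s)\in\arg\max_aq_h(s,a)$. Ties may be broken in any way.

\subsection{Theoretical Analysis of FQI-AIR}

\begin{theorem}[\citealp{liu2023}]\label{thm:main}
Let Assumptions~\ref{ass:air} and~\ref{ass:apx} hold, and let $\zeta\in(0,1)$. With probability at least $1-\zeta$, the policy $\pi$ returned by FQI-AIR satisfies
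\begin{equation}\label{eq:main}
J(\pi^*)-J(\pi)\le 2\vmax H(\eair+\ep)
+(H+1)H\sqrt K\sqrt{\frac{72\vmax^2\ln(H|\cF|K/\zeta)}{N}+2\eapx}.
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the whole proof. It rests on the seminorm
\[
\|f\|_{h,\max}=\EE\Big[\max_{e,a}|f(X_h,e,a)|\Big].
\]
The maximum over $e$ absorbs the endogenous transition, and the maximum over $a$ absorbs the choice of action. The expectation passes from step $h$ to step $h+1$ by the tower property. Errors therefore add across steps without being amplified. The factor $\sqrt K$ enters only when a maximum of $K$ squares is bounded by their sum.

The proof gives a little more than \eqref{eq:main}. Inequality \eqref{eq:sharp} below has $2H$ in place of $(H+1)H$, and no $K$ in the logarithm. The lemma of \citet{duan2021} would also save this factor of $H$, so we regard it as a by-product.

\section{Conclusion}

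We proved the FQI-AIR guarantee from one recursion in the true MDP and one Chernoff bound. Because the algorithm sweeps over all endogenous states and actions, its analysis does not have to follow the state distribution of the learned or the optimal policy. We also showed that the function class must approximate the updates that the algorithm simulates. Closure under the true Bellman operator gives a strictly weaker guarantee.

\appendix

\section{Theoretical Analysis}\label{app:proof}

We prove a deterministic lemma and a statistical lemma, and then combine them. A function of the state is viewed as a function of $(s,a)$ that is constant in $a$.

\begin{lemma}\label{lem:propagation}
Let Assumption~\ref{ass:air} hold. Let $q_0,\dots,q_{H-1}$ be any functions on $\cS\times\cA$, let $q_H=0$, and let $\pi$ be greedy for them. Then
\[
J(\pi^*)-J(\pi)\le(H-1)\vmax\varepsilon+2\sqrt K\sum_{h=0}^{H-1}\|q_h-\tilde\cT_hq_{h+1}\|_h .
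\]
\end{lemma}

\begin{proof}
We use three one-step facts, the last for $x$ in the support of $X_h$:
\begin{align}
\|f\|_{h,\max}&\le\sqrt K\,\|f\|_h,\label{eq:a}\\
\|\tilde P_hv\|_{h,\max}&\le\|v\|_{h+1,\max},\label{eq:b}\\
|(\tilde P_hv-Pv)(x,e,a)|&\le c\,\varepsilon\qquad\text{if }0\le v\le c.\label{eq:c}
\end{align}
For \eqref{eq:a}, bound the largest square by the sum of squares and apply Jensen's inequality. For \eqref{eq:b}, take expectations in
\[
\max_{e,a}|(\tilde P_hv)(X_h,e,a)|\le\EE\Big[\max_{e'}|v(X_{h+1},e')|\;\Big|\;X_h\Big].
\]
For \eqref{eq:c}, the law of $X_{h+1}$ given $X_h=x$ is the mixture $\sum_{a'}\PP(A_h=a'\mid X_h=x)\Pexo(x,a')$, so it is within $\eair$ of $\Pexo(x,a)$ in total variation. Replacing it by $\Pexo(x,a)$ moves the mean of $v$ by at most $c\,\eair$. Replacing $\hPend$ by $\Pend$ then moves it by at most $c\,\ep$.

Now let $\rho$ be either $\pi$ or $\pi^*$, and write $v_h=v_{q_h}$. In both cases
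\[
|v_h(s)-v_h^\rho(s)|\le\max_a|q_h(s,a)-q_h^\rho(s,a)|.
\]
Indeed, for $\rho=\pi$ the two values on the left are $q_h$ and $q_h^\rho$ at the same action, and for $\rho=\pi^*$ they are the maxima of $q_h$ and $q_h^\rho$. Since $q_h^\rho=r+Pv^\rho_{h+1}$, we also have
\[
q_h-q_h^\rho=(q_h-\tilde\cT_hq_{h+1})+\tilde P_h(v_{h+1}-v_{h+1}^\rho)+(\tilde P_h-P)v_{h+1}^\rho .
\]
Apply \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} to these three terms, in that order. The numbers $\Delta^\rho_h=\|v_h-v_h^\rho\|_{h,\max}$ then satisfy
\[
\Delta^\rho_h\le\sqrt K\,\|q_h-\tilde\cT_hq_{h+1}\|_h+\Delta^\rho_{h+1}+(H-h-1)\rmax\varepsilon,
\qquad\Delta^\rho_H=0 .
\]
Summing over $h$ bounds $\Delta_0^\rho$ by half the right-hand side of the lemma. Finally, the law of $X_0$ is the exogenous marginal of $\nu$, so
\[
J(\pi^*)-J(\pi)\le\|v_0^{\pi^*}-v_0^\pi\|_{0,\max}\le\Delta_0^{\pi^*}+\Delta_0^\pi.\qedhere
\]
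\end{proof}

In the next lemma, $\mathbb R^K$ has the inner product $\langle u,w\rangle=\frac1K\sum_ku_kw_k$ and the corresponding norm $|u|$. The coordinates of $Y$ may be dependent.

\begin{lemma}\label{lem:regression}
Let $(X^{(i)},Y_i)$, $i=1,\dots,N$, be independent copies of a pair $(X,Y)$ with $Y\in[0,b]^K$, and let $g(X)=\EE[Y\mid X]$. Fix two functions $f,\tilde f$ with values in $[0,b]^K$, and put $d=\EE|f(X)-g(X)|^2$ and $\tilde d=\EE|\tilde f(X)-g(X)|^2$. Then
\[
\PP\Big(\sum_i|f(X^{(i)})-Y_i|^2\le\sum_i|\tilde f(X^{(i)})-Y_i|^2\Big)
\le\exp\Big(-\frac{N(d-2\tilde d)}{36b^2}\Big).
\]
\end{lemma}

\begin{proof}
Omitting the argument $X$, let
\[
Z=|\tilde f-Y|^2-|f-Y|^2=\langle f-\tilde f,\;2Y-f-\tilde f\rangle\in[-b^2,b^2].
\]
Because $\EE[Y-g\mid X]=0$, we have $\EE Z=\tilde d-d$. By the Cauchy--Schwarz inequality,
\[
\EE Z^2\le4b^2\,\EE|f-\tilde f|^2\le8b^2(d+\tilde d).
\]
Take $\lambda=1/(24b^2)$. Since $\exp(t)\le1+t+t^2$ for $|t|\le1$,
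\[
\EE\exp(\lambda Z)\le1+\lambda(\tilde d-d)+\frac\lambda3(d+\tilde d)
=1-\frac{d-2\tilde d}{36b^2}\le\exp\Big(-\frac{d-2\tilde d}{36b^2}\Big).
\]
The event in the lemma says that a sum of $N$ independent copies of $Z$ is nonnegative. By Markov's inequality, its probability is at most $(\EE\exp(\lambda Z))^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All functions in $\cF$ and all targets \eqref{eq:target} take values in $[0,b]$, where $b=(H+1)\rmax$ if $H\ge2$, and $b=\rmax$ if $H=1$. Set
\[
\delta^2=\frac{36b^2\ln(H|\cF|^2/\zeta)}{N}+2\eapx .
\]

Fix $h$ and $f'\in\cF_{h+1}$. The pairs $(X_h^{(i)},Y_i^{h,f'})$ are i.i.d., and the conditional mean of the target vector is $(\tilde\cT_hf')(X_h^{(i)},\cdot,\cdot)$. Assumption~\ref{ass:apx} provides a nonrandom $\tilde f\in\cF$ with $\|\tilde f-\tilde\cT_hf'\|_h^2\le\eapx$. A function $f$ can minimize $L_h(\cdot\,;f')$ only if $L_h(f;f')\le L_h(\tilde f;f')$. If $\|f-\tilde\cT_hf'\|_h>\delta$, then by Lemma~\ref{lem:regression} this has probability at most $\zeta/(H|\cF|^2)$.

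There are at most $H|\cF|^2$ triples $(h,f',f)$. So with probability at least $1-\zeta$, for all $h$ and $f'$ at once, every minimizer of $L_h(\cdot\,;f')$ is within $\delta$ of $\tilde\cT_hf'$. This covers the data-dependent choice $f'=q_{h+1}$, and Lemma~\ref{lem:propagation} gives
\begin{equation}\label{eq:sharp}
J(\pi^*)-J(\pi)\le(H-1)\vmax\varepsilon
+2H\sqrt K\sqrt{\frac{36b^2\ln(H|\cF|^2/\zeta)}{N}+2\eapx}.
\end{equation}
This implies \eqref{eq:main}, because $2b\le(H+1)\vmax$, $2\le H+1$ and $\ln(H|\cF|^2/\zeta)\le2\ln(H|\cF|K/\zeta)$.
\end{proof}

\section{Comparing the Two Bellman Operators}\label{app:operators}

This appendix supports Section~\ref{sec:which} and is not used in the proof of Theorem~\ref{thm:main}. For a finite class $\cF$ with values in $[0,\vmax]$, define the inherent Bellman error of the true MDP by
\[
\eapx^M=\max_{h<H}\;\max_{f'\in\cF_{h+1}}\;\min_{f\in\cF}\|f-\cT f'\|_h^2 .
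\]

\begin{proposition}
Under Assumption~\ref{ass:air}, Theorem~\ref{thm:main} holds with $\eapx=\big(\sqrt{\eapx^M}+\vmax\varepsilon\big)^2$. It can fail with $\eapx=\eapx^M$, even if $\cF$ contains $0$ and is closed under $\cT$.
\end{proposition}

\begin{proof}
By \eqref{eq:c}, $\|\tilde\cT_hf'-\cT f'\|_h\le\vmax\varepsilon$. The triangle inequality then gives Assumption~\ref{ass:apx} with the stated $\eapx$, which proves the first claim.

For the second claim, fix $\eta\in(0,1)$ and an integer $m>4/\eta^2$. Let $H=2$, $\rmax=1$ and
\[
\cA=\{0,1\},\qquad\Send=\{1,\dots,m\},\qquad
\Sexo=\{\mathsf{start},\mathsf{high},\mathsf{low},\mathsf{done}\}.
\]
The initial state is $(\mathsf{start},1)$. The endogenous state never changes, and its model is exact. From $\mathsf{start}$, action $a$ leads to $\mathsf{low}$ with probability $a\eta$ and to $\mathsf{high}$ otherwise. Every other exogenous state leads to $\mathsf{done}$. The reward is $a$ at $\mathsf{start}$, $1$ at $\mathsf{high}$, and $0$ elsewhere. Thus $\eair=\eta$, $\ep=0$ and $J(\pi^*)=2-\eta$.

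Let $g$ and $\bar g$ equal $r$ away from $\mathsf{start}$, and set
\[
g(\mathsf{start},e,a)=1+a-a\eta,\qquad
\bar g(\mathsf{start},e,a)=
\begin{cases}0&\text{if }(e,a)=(1,1),\\ 1+a&\text{otherwise.}\end{cases}
\]
The class $\cF=\{0,r,g,\bar g\}$ takes values in $[0,2]$. We have $\cT0=r$ and $\cT r=\cT g=\cT\bar g=g$, so $\eapx^M=0$.

Let $\pi_b$ always choose action $0$, so that every trajectory visits $\mathsf{high}$. At step $1$ all targets equal $1$, and hence $q_1\in\{r,g,\bar g\}$. At step $0$ the targets therefore equal $1+a$. The sums of squared errors per trajectory of $0$, $r$, $g$ and $\bar g$ are $5m$, $2m$, $m\eta^2$ and $4$. So $q_0=\bar g$, the policy $\pi$ takes action $0$ in the initial state, and
\[
J(\pi^*)-J(\pi)=1-\eta
\]
with probability one, for every $N$. With $\eapx=0$, the right-hand side of \eqref{eq:main} tends to $8\eta$ as $N\to\infty$. Taking $\eta=1/10$ and $m=401$ contradicts \eqref{eq:main} for large $N$.
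\end{proof}

The first claim introduces a term of order $\sqrt K\,\varepsilon$ at fixed $H$ and $\rmax$. The example shows that this dependence on $K$ is necessary. With $m\ge36$ and $\eta=3/\sqrt m$, the loss is at least $1/2=\eair\sqrt{K/72}$ for every $N$.

\end{document}
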